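# Strong Duality in Continuous-Time Chance-Constrained Stochastic Optimal Control under a Sharp Range Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance-constrained stochastic optimal control (SOC) of a control-affine diffusion up to its exit from a bounded open set. The coefficients are Lipschitz, the noise matrix has full column rank, the input cost is quadratic, and closed loops are solved in the weak sense. Patil, Duarte, Bisetti and Tanaka proved strong duality under three assumptions: a matching identity between noise and input cost, strict feasibility, and a conjectured continuity of the failure probability in the multiplier. We assume only that the range of the input matrix lies in the range of the noise matrix. Under this condition the failure probability is real analytic in the multiplier, which proves the conjecture. Every feasible problem, with finitely or countably many chance constraints, then has zero duality gap and a unique optimal control, which is a Markov policy. For a time-invariant noise matrix the range condition cannot be weakened: if it fails at one point, there is a strictly feasible problem, on an irregular safe set, with no optimal control.

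**Index Terms:** Chance constraints, strong duality, exit time, degenerate diffusions, backward stochastic differential equations.

## I. INTRODUCTION

### A. Motivation

A chance constraint limits the probability that a system leaves a safe region. A convenient way to enforce it is to put a price $\eta$ on failure, solve the resulting unconstrained problem, and adjust the price. This works only if the priced problem has a solution whose risk can be tuned to the prescribed level.

Patil et al. [1, Theorem 3] justify the procedure for a system with input matrix $G$, noise matrix $\Sigma$ and input weight $R$. They assume

- **(M)** the matching identity $\Sigma\Sigma^\top=\lambda GR^{-1}G^\top$ of path integral control [2], for a constant $\lambda>0$;
- **(S)** strict feasibility;
- **(C)** continuity in $\eta$ of the failure probability of the priced optimal policy.

They conjecture that (C) holds under mild conditions and ask how (M) can be removed. Identity (M) is restrictive. It ties the input weight to the noise covariance, and it excludes noise in any unactuated direction. This paper determines what should take its place.

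### B. Literature Review

Subsequent work on chance-constrained path integral control retains (M) [3]. Under (M) the input cost is a relative entropy, and the problem becomes an information projection in the sense of Csiszár [4]. For entropic costs, Wang et al. [5] give the multiplier of one chance constraint in closed form. Their formula contains the reason why (C) holds under (M). Infinitely many constraints with entropic cost are studied in [6], and almost-sure state constraints in [7]. Without (M), the input cost is no longer a relative entropy.

For general costs, Pfeiffer, Tan and Zhou [8] prove equality of the primal and dual values for finitely many expectation constraints under a qualification condition. Their duality theorem allows randomized controls and does not produce an optimal policy. Daudin [9] obtains optimal Markov policies under a constraint on the terminal law, assuming uniform ellipticity and smooth data. Markov optimizers under constraints on all time marginals appear in [10]. In discrete time, joint chance constraints can require mixed policies [11].

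Our tools have the following origins. Proving existence by a change of measure goes back to Beneš [12]. Quadratic backward stochastic differential equations (BSDEs), their use in control, and Markov representations of BSDEs are developed in [13]–[15]. The proof of Lemma 1 combines the stepping argument of Tevzadze [16] with the power series of Kramkov and Pulido [17]. The limiting argument in Theorem 2 is modeled on Csiszár's construction of the information projection [4].

### C. Contributions

We work with Lipschitz coefficients, a noise matrix of full column rank, and weak solutions. We replace (M) by the inclusion $\operatorname{range}G\subseteq\operatorname{range}\Sigma$. No ellipticity, boundary regularity or smoothing of the failure indicator is used.

1. The dual function is real analytic, and the failure probability obeys a logistic differential inequality (Theorem 1). In particular, (C) always holds.
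2. Feasibility alone gives zero duality gap and a unique optimal Markov policy, even with countably many constraints (Theorem 2). Strict feasibility is used only to obtain a multiplier, for finitely many constraints.
3. For time-invariant $\Sigma$, the inclusion is necessary for the conclusion of [1, Theorem 3] to hold on all bounded open safe sets (Theorem 3).
4. For one strictly feasible constraint and exact risk evaluations, dual ascent converges linearly for an explicit range of step sizes (Theorem 4).

### Notation

We write $|v|_R^2=v^\top Rv$ and $\operatorname{logit}p=\log\frac{p}{1-p}$. The left inverse of $\Sigma$ is $\Sigma^\dagger=(\Sigma^\top\Sigma)^{-1}\Sigma^\top$. Arguments $(x,t)$ are omitted when they are clear.

## II. PRELIMINARIES

### A. Controlled and Uncontrolled Processes

The state $x(t)\in\mathbb R^n$ satisfies

$$dx=f(x,t)\,dt+G(x,t)u\,dt+\Sigma(x,t)\,dw,\qquad x(t_0)=x_0, \tag{1}$$

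where $u\in\mathbb R^m$ and $w$ is a $k$-dimensional Wiener process, $k\ge1$. Throughout, $f,G,\Sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$, and $\Sigma$ has full column rank.

On Wiener space, with measure $\hat P$, coordinate process $\hat w$ and augmented filtration $(\mathcal F_t)$, let $\hat x$ be the strong solution of

$$d\hat x=f(\hat x,t)\,dt+\Sigma(\hat x,t)\,d\hat w,\qquad \hat x(t_0)=x_0. \tag{2}$$

### B. Exit Times and Admissible Controls

The safe set $\mathcal X_s$ is bounded and open, and $x_0\in\overline{\mathcal X_s}$. Put $\mathcal Q=\mathcal X_s\times[t_0,T)$ and $\partial\mathcal Q=(\partial\mathcal X_s\times[t_0,T])\cup(\mathcal X_s\times\{T\})$. Define

$$t_f=\inf\{t>t_0:(x(t),t)\notin\mathcal Q\},$$

and let $\tau$ be the corresponding time for $\hat x$. The probability of failure is $P_{\rm fail}(u)=P(x(t_f)\in\partial\mathcal X_s)$.

**Definition 1.** An *admissible control* consists of a filtered probability space satisfying the usual conditions, a Wiener process $w$, a progressive process $u$ with $\mathbb E\int_{t_0}^{t_f}|u|^2dt<\infty$, and a continuous adapted solution $x$ of (1). We set $u=0$ after $t_f$. The control is a *Markov policy* if $u(t)=\pi(x(t),t)$ for $t<t_f$, with $\pi$ a Borel function.

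This class includes randomized controls and the finite-cost policies of [1]. All minimizers constructed below are Markov policies, so our results are unchanged if only state feedback is allowed. Strong solvability of the closed loop is a standing assumption in [1]. We neither assume nor prove it.

## III. PROBLEM FORMULATION

### A. Chance-Constrained SOC Problem

Let $R(x,t)$ be continuous, symmetric and positive definite. Let $V$ and $\psi$ be bounded, nonnegative Borel functions. The cost is

$$C(u)=\mathbb E\Big[\psi(x(t_f))\mathbb 1_{x(t_f)\in\mathcal X_s}+\int_{t_0}^{t_f}\big(\tfrac12|u|_R^2+V\big)dt\Big].$$

Let $\mathcal I$ be $\{1,\dots,q\}$ or $\mathbb N$. For $i\in\mathcal I$, fix a Borel set $E_i\subseteq\partial\mathcal Q$ and a tolerance $\Delta_i\in[0,1]$. Put $P_i(u)=P\big((x(t_f),t_f)\in E_i\big)$.

**Problem 1.** Minimize $C(u)$ over admissible controls subject to $P_i(u)\le\Delta_i$ for all $i\in\mathcal I$.

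The problem is *strictly feasible* if one admissible control satisfies all the inequalities strictly. The problem of [1] has the single constraint $P_{\rm fail}(u)\le\Delta$. Other choices give each obstacle, or each deadline, its own risk budget.

### B. Dual SOC Problem

For a real sequence $\eta=(\eta_i)$ with finitely many nonzero entries, define

$$\mathcal L(u;\eta)=C(u)+\sum_i\eta_i\big(P_i(u)-\Delta_i\big),\qquad g(\eta)=\inf_u\mathcal L(u;\eta).$$

Let $\Lambda$ be the set of such sequences with nonnegative entries.

**Problem 2.** Find $g^*=\sup_{\eta\in\Lambda}g(\eta)$.

Every feasible $u$ satisfies the weak duality bound $g^*\le C(u)$.

## IV. MAIN RESULTS

**Assumption 1 (Range condition).** $\operatorname{range}G(x,t)\subseteq\operatorname{range}\Sigma(x,t)$ for all $(x,t)\in\overline{\mathcal Q}$.

Put $B=\Sigma^\dagger G$ and $A=BR^{-1}B^\top$. Under Assumption 1, $G=\Sigma B$ on $\overline{\mathcal Q}$. By compactness there are constants $\lambda>0$ and $\mu\ge0$ with

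$$\mu I\preceq A(x,t)\preceq\lambda^{-1}I\quad\text{on }\overline{\mathcal Q}. \tag{3}$$

The upper bound also gives $B^\top B\preceq\lambda^{-1}R$.

**Remark 1.** Identity (M) is the special case $\mu=1/\lambda$. Assumption 1 places no restriction on $R$ and allows unactuated noise. It holds for every $G$ when $\Sigma$ is invertible.

### A. Computation of the Dual Function

The boundary data are discontinuous and the diffusion may be degenerate. We therefore use a BSDE in place of the Hamilton–Jacobi–Bellman equation. Define

$$\phi(x,t;\eta)=\psi(x)\mathbb 1_{x\in\mathcal X_s}+\sum_i\eta_i\big(\mathbb 1_{(x,t)\in E_i}-\Delta_i\big),\qquad 
\xi_\eta=\phi(\hat x(\tau),\tau;\eta)+\int_{t_0}^{\tau}V(\hat x,t)\,dt.$$

With $A_t=A(\hat x(t),t)\mathbb 1_{t<\tau}$, consider

$$dY=\tfrac12Z^\top A_tZ\,dt+Z^\top d\hat w,\qquad Y(T)=\xi. \tag{4}$$

A *solution* is a bounded, continuous, adapted $Y$ together with a progressive $Z$ such that $\int|Z|^2dt<\infty$ a.s.

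**Lemma 1.** Consider (4) on an interval $[s,T]$, in the augmented filtration generated by the increments of $\hat w$ and an independent initial $\sigma$-field. Let $A_t$ be any progressive symmetric process with $0\preceq A_t\preceq\lambda^{-1}I$, and let $\xi$ be bounded and $\mathcal F_T$-measurable.

(i) There is a unique solution, and $\hat{\mathbb E}\int|Z|^2dt<\infty$. The stochastic exponential of $-\int(A_tZ)^\top d\hat w$ is the density of a probability $Q$ equivalent to $\hat P$. Under $Q$, the process $w^Q=\hat w+\int A_tZ\,dt$ is a Wiener process.

(ii) Let $\chi_1,\dots,\chi_q$ be $\mathcal F_T$-measurable with $|\chi_i|\le1$. For $|\varepsilon|_1<\lambda/4$, the solution with terminal value $\xi+\sum_i\varepsilon_i\chi_i$ has first component $Y+\sum_{|\alpha|\ge1}\varepsilon^\alpha y_\alpha$. This series over multi-indices converges absolutely in the supremum norm. Its coefficients satisfy

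$$y_{e_i}(t)=\mathbb E^Q[\chi_i\mid\mathcal F_t],\qquad 
y_\alpha(t)=-\frac12\sum_{\substack{\beta+\beta'=\alpha\\ \beta,\beta'\ne0}}\mathbb E^Q\Big[\int_t^Tz_\beta^\top A_rz_{\beta'}\,dr\,\Big|\,\mathcal F_t\Big]\quad(|\alpha|\ge2), \tag{5}$$

where $\int z_\alpha^\top dw^Q$ is the $Q$-martingale part of $y_\alpha$.

**Lemma 2.** For $\xi=\xi_\eta$, there is a Borel function $\zeta_\eta$ such that $Z(t)=\zeta_\eta(\hat x(t),t)\mathbb 1_{t<\tau}$, $dt\times\hat P$-a.e.

These lemmas are proved in Appendices A and B. Let $Q_\eta$ be the measure of Lemma 1 for $\xi_\eta$, and define

$$u_\eta=-R^{-1}B^\top\zeta_\eta,\qquad p_i(\eta)=Q_\eta\big((\hat x(\tau),\tau)\in E_i\big).$$

**Theorem 1.** Suppose Assumption 1 holds.

(i) The feedback $u_\eta$ defines an admissible Markov policy, with $P_i(u_\eta)=p_i(\eta)$. Every admissible control satisfies

$$\mathcal L(u;\eta)=g(\eta)+\frac12\mathbb E\int_{t_0}^{t_f}|u(t)-u_\eta(x(t),t)|_R^2\,dt. \tag{6}$$

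(ii) Two admissible Markov policies with the same feedback function give the same law of $x$.

(iii) The function $g$ is real analytic in any finite set of coordinates, and $\partial_ig=p_i-\Delta_i$. Moreover,

$$\mu\,p_i(1-p_i)\le-\partial_ip_i\le\lambda^{-1}p_i(1-p_i). \tag{7}$$

(iv) With a single constraint, $p=p_1$ is either constant or satisfies $p'<0$ on all of $\mathbb R$.

*Proof.* (i) Let $(Y,Z)$ solve (4) for $\xi_\eta$. Before $\tau$ we have $Bu_\eta=-A_tZ$. Hence under $Q_\eta$ the process $\hat x$ solves (1) with input $u_\eta$ and noise $w^{Q_\eta}$. Also, before $\tau$,

$$dY=-\tfrac12|u_\eta|_R^2\,dt+Z^\top dw^{Q_\eta}.$$

Localization and boundedness of $Y$ give $\mathbb E^{Q_\eta}\int_{t_0}^\tau|u_\eta|_R^2dt\le4\|Y\|_\infty$. Thus the policy is admissible.

Now take any admissible control. Let $\sigma_N$ be the first time that $\int|u|^2dt$ reaches $N$, or $T$ if it does not. By Girsanov's theorem,

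$$w^N=w+\int_{t_0}^{\cdot\wedge\sigma_N}Bu\,dt$$

is a Wiener process under an equivalent measure $P^N$. Evaluate the Wiener functionals $(\hat x,Y,Z)$ at $w^N$, and call the results $(x^N,Y^N,Z^N)$. Since $G=\Sigma B$, pathwise uniqueness for (2) gives $x^N=x$ up to $\sigma_N$. By Lemma 2, up to $\sigma_N\wedge t_f$,

$$dY^N+\tfrac12|u|_R^2\,dt=\tfrac12|u-u_\eta(x,t)|_R^2\,dt+\zeta_\eta(x,t)^\top dw. \tag{8}$$

Almost surely $\sigma_N=T$ for large $N$, so $\int_{t_0}^{t_f}|\zeta_\eta(x,t)|^2dt<\infty$ a.s. Stop (8) at the minimum of $\sigma_N$, $t_f$ and the first time this integral reaches $N$, and take expectations under $P$.

Almost surely, for large $N$, the stopping time equals $t_f$ and the stopped value of $Y^N$ equals $\phi(x(t_f),t_f;\eta)+\int_{t_0}^{t_f}V\,dt$. Bounded and monotone convergence give (6) with $Y(t_0)$ in place of $g(\eta)$. Taking $u=u_\eta$ shows that $g(\eta)=Y(t_0)$.

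(ii) Suppose $u=\pi(x,t)$. The same change of measure gives, for every Borel set $\Gamma$ of paths,

$$P\Big(x\in\Gamma,\ \int_{t_0}^{t_f}|u|^2dt<N\Big)=\hat{\mathbb E}\Big[\mathbb 1_{\{\hat x\in\Gamma,\ \int_{t_0}^\tau|\pi|^2dt<N\}}\exp\Big(\int_{t_0}^\tau(B\pi)^\top d\hat w-\tfrac12\int_{t_0}^\tau|B\pi|^2dt\Big)\Big].$$

The right side depends only on $\pi$. Let $N\to\infty$.

(iii) Apply Lemma 1(ii) with $\chi_i=\mathbb 1_{(\hat x(\tau),\tau)\in E_i}-\Delta_i$. This gives analyticity, the formula for $\partial_ig$, and

$$-\partial_ip_i=\mathbb E^{Q_\eta}\int_{t_0}^Tz_{e_i}^\top A_tz_{e_i}\,dt. \tag{9}$$

Since $\chi_i$ is $\mathcal F_\tau$-measurable, $z_{e_i}$ vanishes after $\tau$. The Itô isometry gives $\mathbb E^{Q_\eta}\int|z_{e_i}|^2dt=p_i(1-p_i)$. Now (7) follows from (3).

(iv) If $p'(\eta)=0$, then (9) gives $A_tz_{e_1}=0$. By induction in (5), all coefficients of order at least two vanish. So $g$ is affine near $\eta$, and hence everywhere by analyticity. ∎

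Part (iii) proves the conjecture in [1]. Under (M), both bounds in (7) are equalities.

### B. Strong Duality

**Theorem 2.** Suppose Assumption 1 holds.

(i) Problem 1 is feasible if and only if $g^*<\infty$.

(ii) If it is feasible, there is a feasible Markov policy $u^*$ with $C(u^*)=g^*$. Every optimal admissible control satisfies $u(t)=u^*(x(t),t)$, $dt\times P$-a.e. before $t_f$. In particular, the optimal law of the state is unique.

(iii) If $\eta^*$ maximizes $g$ on $\Lambda$, one may take $u^*=u_{\eta^*}$. Then $\eta_i^*(P_i(u^*)-\Delta_i)=0$ for all $i$, and every feasible $u$ satisfies

$$C(u)-C(u^*)\ge\frac12\mathbb E\int_{t_0}^{t_f}|u(t)-u^*(x(t),t)|_R^2\,dt.$$

(iv) A maximizer $\eta^*$ exists if $\mathcal I$ is finite and the problem is strictly feasible.

*Proof.* Feasibility implies $g^*<\infty$ by weak duality. We assume $g^*<\infty$ and construct $u^*$, which proves (i) and (ii).

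*Step 1: bounded multipliers.* Let $\Lambda_N$ consist of the $\eta\in\Lambda$ with $\eta_i\le N$ for $i\le N$ and $\eta_i=0$ for $i>N$. Let $\eta^N$ maximize $g$ on this compact convex set. Then $g_N:=g(\eta^N)\uparrow g^*$.

By Theorem 1(iii), the first-order condition at $\eta^N$ reads

$$\mathcal L(u_{\eta^N};\eta)\le g_N\qquad\text{for all }\eta\in\Lambda_N. \tag{10}$$

Take $\eta=0$ and $\eta=Ne_i$, and use $C\ge0$. This gives

$$C(u_{\eta^N})\le g^*,\qquad P_i(u_{\eta^N})\le\Delta_i+g^*/N\quad(i\le N). \tag{11}$$

*Step 2: convergence.* Choose $N_j\uparrow\infty$ with $g^*-g_{N_j}\le8^{-j}$. Write $v_j$ for the feedback associated with $\eta^{N_j}$, $Q_j$ for its measure, and $D_j=dQ_j/d\hat P$. For a feedback $v$, put $\|v\|^2=\int_{t_0}^\tau|v(\hat x,t)|_R^2dt$.

Since $\Lambda_{N_j}\subseteq\Lambda_{N_{j+1}}$, (6) and (10) give

$$\tfrac12\hat{\mathbb E}\big[D_{j+1}\|v_{j+1}-v_j\|^2\big]=\mathcal L(v_{j+1};\eta^{N_j})-g_{N_j}\le8^{-j}. \tag{12}$$

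By Girsanov's formula, the relative entropy of $Q_{j+1}$ with respect to $Q_j$ is

$$\tfrac12\mathbb E^{Q_{j+1}}\int_{t_0}^\tau|B(v_{j+1}-v_j)|^2dt\le8^{-j}/\lambda.$$

Pinsker's inequality yields $\sum_j\hat{\mathbb E}|D_{j+1}-D_j|<\infty$. Thus $D_j$ converges, a.s. and in $L^1$, to the density $D$ of a probability $Q^*$.

By (12), $\sum_j4^jD_{j+1}\|v_{j+1}-v_j\|^2<\infty$ a.s. Consequently $\sum_j\|v_{j+1}-v_j\|<\infty$ a.s. on $\{D>0\}$. Define

$$u^*(x,t)=\lim_jv_j(x,t)$$

where this limit exists, and $u^*=0$ elsewhere. Then $u^*$ is Borel, and $\|v_j-u^*\|\to0$, $Q^*$-a.s.

*Step 3: optimality.* The process $w_j=\hat w-\int_{t_0}^{\cdot\wedge\tau}Bv_j\,dt$ is a $Q_j$-Wiener process. It converges uniformly, $Q^*$-a.s., to $w^*=\hat w-\int_{t_0}^{\cdot\wedge\tau}Bu^*dt$. For $s<t$, $a\in\mathbb R^k$ and bounded $\mathcal F_s$-measurable $F$,

$$\hat{\mathbb E}\big[D_jF\,e^{\mathrm i a^\top(w_j(t)-w_j(s))}\big]=e^{-|a|^2(t-s)/2}\,\hat{\mathbb E}[D_jF].$$

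Letting $j\to\infty$ shows that $w^*$ is a $Q^*$-Wiener process. So under $Q^*$, after completing the filtration, $\hat x$ solves (1) with feedback $u^*$.

Fatou's lemma and (11) give $C(u^*)\le g^*$, so $u^*$ is admissible. Convergence of $D_j$ in $L^1$ and (11) give $P_i(u^*)\le\Delta_i$ for every $i$. By weak duality, $u^*$ is optimal and $C(u^*)=g^*$.

*Step 4: uniqueness.* If $u$ is optimal, then (6) gives

$$\tfrac12\mathbb E\int_{t_0}^{t_f}|u(t)-v_j(x(t),t)|_R^2dt\le C(u)-g_{N_j}\le8^{-j}.$$

These bounds are summable, so $v_j(x(t),t)\to u(t)$ a.e. Hence $u(t)=u^*(x(t),t)$ a.e., and Theorem 1(ii) determines the law.

For (iii), the first-order conditions at $\eta^*$ give $p_i(\eta^*)\le\Delta_i$, with equality when $\eta_i^*>0$. Thus $u_{\eta^*}$ is feasible and has cost $g^*$. The inequality follows from $C(u)\ge\mathcal L(u;\eta^*)$ and (6).

For (iv), a strictly feasible $\tilde u$ gives $g(\eta)\le C(\tilde u)-c|\eta|_1$ on $\Lambda$, for some $c>0$. The continuous function $g$ therefore attains its supremum. ∎

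**Remark 2.** Take the single constraint $P_{\rm fail}\le\Delta$. Suppose $\mu>0$, as is the case under (M), and suppose the uncontrolled process fails with probability in $(0,1)$. Then $0<p(\eta)<1$ for all $\eta$, and (7) shows that $p$ decays exponentially. So (S) is automatic for every $\Delta>0$. For $\Delta=0$, the function $g(\eta)=g(0)+\int_0^\eta p$ is bounded and strictly increasing. Theorem 2 then provides an optimal policy although no multiplier exists.

### C. Necessity of the Range Condition

**Theorem 3.** Let $\Sigma$ be independent of time, and suppose that

$$\operatorname{range}G(\bar x,t_0)\not\subseteq\operatorname{range}\Sigma(\bar x)$$

at some point $(\bar x,t_0)$. Then there are $T>t_0$, a bounded open set $\mathcal X_s$ and a point $x_0\in\mathcal X_s$ such that the following hold for $V=\psi=0$ and the constraint $P_{\rm fail}\le1/2$.

(i) Problem 1 is strictly feasible and has no optimal control.

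(ii) The unique dual optimum is $\eta^*=0$, and the unique minimizer of $\mathcal L(\cdot;\eta^*)$ has $P_{\rm fail}\ge3/4$.

The proof is in Appendix C. The safe set is a ball divided by a wall with very fine slits. The uncontrolled process usually hits the wall. An input that acts outside the range of $\Sigma$ can steer through the slits with arbitrarily little energy.

Theorems 2 and 3 together give an exact characterization.

**Corollary 1.** Fix $f,G,R$ and a time-invariant $\Sigma$, defined for $x\in\mathbb R^n$ and $t\ge0$ and satisfying the standing hypotheses. The following are equivalent.

(a) $\operatorname{range}G(x,t)\subseteq\operatorname{range}\Sigma(x)$ for all $(x,t)$.

(b) For every choice of $\mathcal X_s,x_0,t_0,T,V,\psi,\Delta$ for which $P_{\rm fail}\le\Delta$ is strictly feasible, there is a dual optimum $\eta^*$, the Lagrangian at $\eta^*$ has a unique minimizing policy, and that policy solves Problem 1 with zero duality gap.

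**Remark 3.** In Theorem 3 the primal infimum and the dual value both equal zero. What fails is the existence of an optimal policy. The construction uses an irregular safe set, and we do not claim necessity for smooth safe sets or for time-varying $\Sigma$.

### D. Solution of the Dual Problem

Consider a single constraint with $\Delta\in(0,1)$. If $p(0)\le\Delta$, then $\eta^*=0$. Otherwise we compare the gradient iteration of [1] with an iteration on log-odds, in the spirit of iterative scaling [18]:

$$\eta_{j+1}=\eta_j+\gamma\big(p(\eta_j)-\Delta\big), \tag{13}$$

$$\eta_{j+1}=\eta_j+\lambda\big(\operatorname{logit}p(\eta_j)-\operatorname{logit}\Delta\big). \tag{14}$$

**Theorem 4.** Suppose Assumption 1 holds, the problem is strictly feasible, and $p(0)>\Delta$. Then the dual optimum $\eta^*$ is unique. With exact values of $p$, iteration (13) with $0<\gamma<8\lambda$ and iteration (14) both converge linearly to $\eta^*$ from every starting point. For (14),

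$$|\eta_{j+1}-\eta^*|\le(1-\lambda\mu)\,|\eta_j-\eta^*|.$$

*Proof.* By Theorem 2, a dual optimum exists and satisfies $p(\eta^*)=\Delta$. Since $p(0)>\Delta$, Theorem 1(iv) gives $p'<0$ everywhere. Hence $\eta^*$ is unique and $0<p<1$.

By (7), the derivative of the map in (13) lies in $[1-\gamma/(4\lambda),1)\subset(-1,1)$. The derivative of the map in (14) lies in $[0,1)$ and is at most $1-\lambda\mu$. Both maps fix $\eta^*$ and have continuous derivatives. Each is therefore a contraction of every compact interval centered at $\eta^*$. ∎

Under (M), iteration (14) terminates in one step and recovers the closed form of [5]. For the velocity model of [1], where $G=I$ and $\Sigma=\sigma I$, any constant weight $R$ is now allowed. The contraction factor in (14) can then be taken to be $1-1/\operatorname{cond}(R)$.

## V. CONCLUSION

For Lipschitz systems with weak closed-loop solutions, the inclusion $\operatorname{range}G\subseteq\operatorname{range}\Sigma$ replaces the matching identity in the strong duality theorem of [1]. The continuity assumption becomes a theorem, and feasibility suffices for a unique optimal Markov policy with zero duality gap. For time-invariant $\Sigma$, no weaker condition on the system works for all bounded open safe sets. We have not addressed the numerical evaluation of $p(\eta)$ without (M), or the effect of sampling error on (13) and (14).

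## APPENDIX

### A. Proof of Lemma 1

We use two standard facts.

- In the stated filtration, martingales are stochastic integrals with respect to $\hat w$, up to their initial value. After an equivalent change of measure, the same holds with respect to the shifted Wiener process [19, Ch. III].
- If $\hat{\mathbb E}[\int_t^T|\theta|^2dr\mid\mathcal F_t]$ is bounded uniformly in $t$ and $\omega$, the stochastic exponential of $\int\theta^\top d\hat w$ is a uniformly integrable martingale [20, Theorem 2.3].

*Change of measure.* Let $(Y,Z)$ be a solution, and put $\bar Y=Y+\|Y\|_\infty\ge0$. The drift of $\bar Y^2$ is $\bar Y Z^\top A_tZ+|Z|^2\ge|Z|^2$. Localization gives

$$\hat{\mathbb E}\Big[\int_t^T|Z|^2dr\,\Big|\,\mathcal F_t\Big]\le4\|Y\|_\infty^2.$$

So $Q$ is a probability equivalent to $\hat P$, and Girsanov's theorem applies.

*Uniqueness.* The pair $(Y+y,Z+z)$ solves (4) with terminal value $\xi+\chi$ exactly when

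$$dy=\tfrac12z^\top A_tz\,dt+z^\top dw^Q,\qquad y(T)=\chi. \tag{15}$$

If $\chi=0$, then $y$ is a bounded $Q$-submartingale ending at zero, so $y\le0$. Exchanging the two solutions gives $y=0$, and then $z=0$.

*Expansion.* Put

$$\|z\|_*^2=\sup_t\Big\|\mathbb E^Q\Big[\int_t^T|z|^2dr\,\Big|\,\mathcal F_t\Big]\Big\|_\infty,$$

and define $y_\alpha,z_\alpha$ recursively by (5). Then $\|z_{e_i}\|_*\le1$.

For $|\alpha|\ge2$, put $K_\alpha=\frac12\sum_{\beta+\beta'=\alpha}z_\beta^\top A_tz_{\beta'}$. By the Cauchy–Schwarz inequality,

$$\mathbb E^Q\Big[\int_t^T|K_\alpha|dr\,\Big|\,\mathcal F_t\Big]\le c_\alpha:=\frac1{2\lambda}\sum_{\beta+\beta'=\alpha}\|z_\beta\|_*\|z_{\beta'}\|_* .$$

Hence $\|y_\alpha\|_\infty\le c_\alpha$. The identity $(\int_t^T|K_\alpha|)^2=2\int_t^T|K_\alpha(r)|\,(\int_r^T|K_\alpha|)\,dr$ and the tower property bound the conditional second moment of $\int_t^TK_\alpha\,dr$ by $2c_\alpha^2$. Its conditional variance is $\mathbb E^Q[\int_t^T|z_\alpha|^2dr\mid\mathcal F_t]$, so $\|z_\alpha\|_*\le2c_\alpha$.

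The numbers $b_j=\sum_{|\alpha|=j}|\varepsilon^\alpha|\,\|z_\alpha\|_*$ therefore satisfy

$$b_1\le|\varepsilon|_1,\qquad b_j\le\lambda^{-1}\sum_{i=1}^{j-1}b_ib_{j-i}.$$

Comparison with the Catalan recursion gives $b_j\le\frac\lambda4(4|\varepsilon|_1/\lambda)^j$. The same bound holds for $\sum_{|\alpha|=j}|\varepsilon^\alpha|\,\|y_\alpha\|_\infty$.

For $|\varepsilon|_1<\lambda/4$, the series $y=\sum\varepsilon^\alpha y_\alpha$ and $z=\sum\varepsilon^\alpha z_\alpha$ thus converge absolutely in their respective norms. Their Cauchy product satisfies $\sum\varepsilon^\alpha K_\alpha=\frac12z^\top A_tz$ in $L^1(dt\times Q)$. Summing $dy_\alpha=K_\alpha dt+z_\alpha^\top dw^Q$, with $K_{e_i}=0$, yields (15) with $\chi=\sum\varepsilon_i\chi_i$.

*Existence.* The zero terminal value has the solution $(0,0)$. The radius $\lambda/4$ does not depend on the terminal value about which we expand. We can therefore reach any bounded $\xi$ by adding $\xi/N$ a total of $N$ times, with $N>4\|\xi\|_\infty/\lambda$. ∎

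### B. Proof of Lemma 2

After $\tau$ the drift in (4) vanishes, and $\xi_\eta$ is $\mathcal F_\tau$-measurable. Hence $Z=0$ after $\tau$.

Fix $t\in(t_0,T)$, and let $\tau^t$ be the first exit from $\mathcal Q$ at or after $t$. Work in the filtration generated by $\hat x(t)$ and the increments of $\hat w$ after $t$. By Lemma 1, equation (4) on $[t,T]$ has a solution $(Y^t,Z^t)$ in this filtration, with matrix $A(\hat x(r),r)\mathbb 1_{r<\tau^t}$ and terminal value $\phi(\hat x(\tau^t),\tau^t;\eta)+\int_t^{\tau^t}V\,dr$.

Consider the pair equal to $(Y^t+\int_{t_0}^tV\,dr,\,Z^t)$ on the event $\{\tau>t\}\in\mathcal F_t$, and equal to $(Y,Z)$ on its complement. It solves the original equation on $[t,T]$. By uniqueness, $Z=Z^t\mathbb 1_{\tau>t}$ a.e. on $[t,T]$.

The increments of $\hat w$ after $t$ are independent of $\mathcal F_t$. Therefore

$$\hat{\mathbb E}\Big[h^{-1}\int_t^{t+h}Z\,dr\,\Big|\,\mathcal F_t\Big]$$

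is $\mathbb 1_{\tau>t}$ times a Borel function of $\hat x(t)$. For almost every $t$, it converges to $Z(t)$ in $L^2(\hat P)$ as $h\downarrow0$, by Lebesgue's differentiation theorem. So $Z(t)$ has the same form for almost every $t$.

To obtain a jointly Borel version, let $\zeta_\eta$ be the Radon–Nikodym derivative of

$$S\mapsto\hat{\mathbb E}\int_{t_0}^\tau Z\,\mathbb 1_S(\hat x,t)\,dt\qquad\text{with respect to}\qquad S\mapsto\hat{\mathbb E}\int_{t_0}^\tau\mathbb 1_S(\hat x,t)\,dt.$$

Test on product sets whose spatial factors run over a countable generating algebra. For almost every $t$, this identifies $\zeta_\eta(\hat x(t),t)$ with the conditional expectation of $Z(t)$ given $\hat x(t)$ on $\{\tau>t\}$. By the preceding paragraph, that conditional expectation is $Z(t)$. ∎

### C. Proof of Theorem 3

*Step 1: local geometry.* Translate so that $\bar x=0$. Choose a unit vector $\nu$ with $\Sigma(0)^\top\nu\ne0$. Choose $a_0$ with $\Sigma(0)^\top a_0=0$ and $G(0,t_0)^\top a_0\ne0$. For $c$ near $0$, let $a(c)$ be the normalized orthogonal projection of $a_0$ onto $\ker\Sigma(c)^\top$. It is continuous in $c$ because $\Sigma$ has constant rank.

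There are an open ball $O$ of radius $\rho$ about $0$, a time $T>t_0$ and a constant $\kappa>0$ such that

$$|\Sigma(x)^\top\nu|\ge\kappa,\qquad|G(x,t)^\top a(c)|\ge\kappa\qquad(x,c\in2O,\ t\in[t_0,T]).$$

By Doob's inequality, we may decrease $T$ so that the state stays in $O$ on $[t_0,T]$ with probability at least $7/8$ whenever $|x_0|\le\rho/2$ and $\int|Gu|dt\le\rho/8$ a.s.

Put $r=\nu^\top x$ and $\Pi=\{x:\nu^\top x=0\}$. Take $x_0=r_0\nu$ with $0<r_0\le\rho/2$, and let $\vartheta$ be the first time $\hat x$ hits $\Pi\cup\partial O$. For a large constant $\omega$, the generator of (2) applied to $1-e^{-\omega r}$ is at most some $-c_0<0$ on $O\cap\{r>0\}$. Dynkin's formula gives

$$c_0\,\hat{\mathbb E}[\vartheta\wedge T-t_0]\le1-e^{-\omega r_0}.$$

Fix $r_0$ so small that $\hat P(\vartheta\le T)\ge7/8$.

*Step 2: slits and a controller at one scale.* For small $\ell>0$, set

$$L=\ell^{0.9},\quad\delta=\ell^{1.7},\quad b=\ell^{1.8},\quad s=\ell^{1.9},\quad h=\ell^{2.1},\quad N=\lceil\ell^{-1.1}\rceil .$$

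For an offset $\theta\in[0,1)$, define the open set

$$U(\ell,\theta)=\bigcup_{c\in L\mathbb Z^n\cap2O}\Big\{x:\ |x-c|<(n+1)L,\ \ \operatorname{dist}\big(a(c)^\top x,\ \delta(\theta+\mathbb Z)\big)<b\Big\}.$$

Below, $K$ denotes constants independent of $\ell$ and $\theta$. Let $\varrho$ be the minimum of $T$ and the exit time from $O$.

The controller works in cycles. Put $\beta_0=t_0$. Let $\alpha_j$ be the first time after $\beta_{j-1}$ at which $|r|\le\ell$. Let $\beta_j$ be the first time at or after $\alpha_j+h$ at which $|r|\ge2\ell$.

If $\alpha_j<\varrho$, let $c_j$ be a nearest lattice point to $x(\alpha_j)$, and put $a_j=a(c_j)$. Choose $e_j\in[0,\delta)$ with $a_j^\top x(\alpha_j)+e_j\in\delta(\theta+\mathbb Z)$. For $j\le N$, apply

$$u=\frac{e_j}{h}\,\frac{G(x,t)^\top a_j}{|G(x,t)^\top a_j|^2}\qquad\text{on }[\alpha_j,(\alpha_j+h)\wedge\varrho),$$

and apply $u=0$ at all other times. This feedback is Lipschitz between its switching times, so the closed loop has a unique strong solution. While the input is active, $a_j^\top Gu=e_j/h$. On every path,

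$$\int|u|\,dt\le\frac{N\delta}{\kappa}=O(\ell^{0.6}),\qquad\int|u|^2dt\le\frac{N\delta^2}{\kappa^2h}=O(\ell^{0.2}). \tag{16}$$

*Step 3: the controller passes through the slits.* Stop all processes at $\varrho$. Each cycle is preceded by a downcrossing of $[\ell,2\ell]$ or an upcrossing of $[-2\ell,-\ell]$ by $r$.

Doob's upcrossing argument bounds $\ell$ times the number of crossings of either kind by $K+|\int H\,dr|$, where $H$ is predictable with values in $\{0,1\}$. By (16), $r$ is the sum of a martingale with bounded quadratic variation and a process of bounded total variation, uniformly in $\ell$. Hence

$$P(\alpha_{N+1}<\varrho)\le\frac{K}{N\ell}=O(\ell^{0.1}).$$

For $j\le N$, on the event $\{\alpha_j<\varrho\}$, consider four bad events:

1. $\sup_{t\le\alpha_j+h}\big|\int_{\alpha_j}^t\Sigma\,dw\big|\ge\ell/2$.
2. $\sup_{t\le\alpha_j+s}\big|\int_{\alpha_j}^t\Sigma\,dw\big|\ge L/2$.
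3. $\sup_{t\le\alpha_j+s}\big|\int_{\alpha_j}^t\mathbb 1_{|x-c_j|\le(n+1)L}\,a_j^\top\Sigma(x)\,dw\big|\ge b/2$.
4. $\beta_j\wedge\varrho>\alpha_j+s$.

The integrand in event 3 is bounded by $KL$, because $a_j^\top\Sigma(c_j)=0$ and $\Sigma$ is Lipschitz. Also,

$$\frac{\ell^2}{h}=\frac{L^2}{s}=\frac{b^2}{L^2s}=\frac{s}{\ell^2}=\ell^{-0.1}.$$

The exponential martingale inequality therefore bounds the probability of each of events 1–3 by $K\exp(-\ell^{-0.1}/K)$.

For event 4, note that between $\alpha_j+h$ and $\beta_j\wedge\varrho$ the input is zero and $|r|\le2\ell$. For small $\ell$, the drift of $r^2$ is then at least $\kappa^2/2$. From any time in this phase, its conditional expected remaining duration is at most $8\ell^2/\kappa^2$. So the phase lasts a further $16\ell^2/\kappa^2$ with conditional probability at most $1/2$. Iterating gives the same exponential bound.

By a union bound, with probability $1-o(1)$ there are at most $N$ cycles and no bad event occurs. On this event, for small $\ell$, each cycle has the following properties.

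- On $[\alpha_j,\alpha_j+h]$, we have $|r-r(\alpha_j)|\le\ell/2+K(h+\delta)<\ell$. So the path does not meet $\Pi$.
- Up to $\beta_j\wedge\varrho$, we have $|x-x(\alpha_j)|\le L/2+K(s+\delta)<L$. So $|x-c_j|<(n+1)L$.
- From $\alpha_j+h$ to $\beta_j\wedge\varrho$, we have $|a_j^\top x-a_j^\top x(\alpha_j)-e_j|\le b/2+Ks<b$. So $x\in U(\ell,\theta)$.

Between cycles, $|r|>\ell$. Combine these facts with Step 1 and (16). With probability at least $7/8-o(1)$, uniformly in $\theta$, the controlled path stays in $O$ and meets $\Pi$ only inside $U(\ell,\theta)$.

*Step 4: the safe set.* A fixed point lies within $(n+1)L$ of at most $K$ lattice points. It therefore belongs to $U(\ell,\theta)$ only for a set of offsets of measure at most $2Kb/\delta=2K\ell^{0.1}$. By Fubini's theorem, some offset $\theta(\ell)$ satisfies

$$\hat P\big(\vartheta\le T,\ \hat x(\vartheta)\in U(\ell,\theta(\ell))\big)\le2K\ell^{0.1}.$$

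Choose $\ell_i\downarrow0$ with $\sum_i2K\ell_i^{0.1}\le1/8$, and put

$$U=\bigcup_iU(\ell_i,\theta(\ell_i)),\qquad\mathcal X_s=O\setminus(\Pi\setminus U).$$

This set is bounded and open, and it contains $x_0$.

The uncontrolled process fails whenever $\vartheta\le T$ and $\hat x(\vartheta)\notin U$. Hence $P_{\rm fail}(0)\ge3/4$. Let $u^i$ be the controller of Step 2 at scale $\ell_i$ and offset $\theta(\ell_i)$, switched off at $t_f$. By (16) and Step 3,

$$C(u^i)\to0,\qquad\limsup_iP_{\rm fail}(u^i)\le1/8.$$

The problem is thus strictly feasible, and its infimum is zero. A control of zero cost vanishes before $t_f$ and is therefore infeasible. This proves (i).

Finally, $g(0)=0$, and $g(\eta)\le\liminf_i\mathcal L(u^i;\eta)\le-3\eta/8$ for $\eta>0$. So $\eta^*=0$ is the only dual optimum, and the only minimizer of $\mathcal L(\cdot;0)=C$ is $u=0$. This proves (ii). ∎
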